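# On Following the Ridge Without an Inverse: An Overshooting Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow-the-Ridge (FR) is attracted exactly to local minimax points, does not rotate around them, and converges at a rate that ignores the steepness of the ridge. These guarantees assume an exact inverse of the follower's Hessian, which implementations approximate. We ask which guarantees survive, and at what price.

The first two hold for all games if and only if the approximate inverse *overshoots* the true one. Damping always errs on the other side. The third is unattainable with gradients or Hessian-vector products, and we determine the loss. Let $\kappa_x$ and $\kappa_y$ be the condition numbers of the Schur complement and of the follower's Hessian, and let $\sigma$ measure the steepness of the ridge. As $\sigma\to\infty$, the optimal number of queries per factor $e$ of accuracy is
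$$
(1+o(1))\,\frac{\log\sigma}{\log\frac{\sqrt{\kappa_x}+1}{\sqrt{\kappa_x}-1}\cdot\log\frac{\sqrt{\kappa_y}+1}{\sqrt{\kappa_y}-1}},
$$
uniformly in $\kappa_x,\kappa_y\ge2$. The lower bound holds for all randomized algorithms. An overshooting version of FR attains it while remaining exact and free of rotation.

## 1 Introduction

We study the sequential game $\min_{x}\max_{y}f(x,y)$ between a leader $x$ and a follower $y$. Gradient descent-ascent (GDA) can be repelled by local minimax points, be attracted to other stationary points, and rotate. Wang, Zhang and Ba (2019) address these problems with Follow-the-Ridge. Whenever the leader moves, the follower adds the displacement of its best response, the *ridge*, computed from $H_{yy}^{-1}$.

This correction makes the Jacobian similar to a block triangular matrix, with three consequences. The stable points are the local minimax points, up to degenerate cases. All eigenvalues are real. Finally, the spectrum depends only on $H_{yy}$ and its Schur complement, so a steep ridge is followed as quickly as a flat one.

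The triangular structure is lost once the inverse is approximated, and the experiments of Wang et al. use a few steps of damped conjugate gradient. *What does FR actually need from its inverse?*

Our contributions are as follows.

- We show that exactness and the absence of rotation depend only on the sign of the error. Each is equivalent to overshooting (Theorem 1).
- We give an exact, accelerated algorithm, *Overshoot-the-Ridge*, that solves no linear system (Theorem 2).
- We prove that every gradient method pays a multiplicative factor $\log\sigma$ on a steep ridge, and that our algorithm has the optimal leading constant. We also determine the optimal rate up to absolute constants for every $\sigma\ge0$ (Theorem 3).

## 2 Preliminaries

### 2.1 Minimax optimization

Throughout, $f$ is $C^2$ and $z=(x,y)$. Write
$$
\nabla^2f=\begin{bmatrix}A&B\\B^\top&-C\end{bmatrix},\qquad R=C^{-1}B^\top,\qquad W=R^\top CR,\qquad S=A+W .
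$$
Here $R$ is the slope of the ridge, and the Schur complement $S$ is the Hessian of $f$ along it. When $C$ is invertible, a local minimax point is stationary with $C\succ0$ and $S\succeq0$. Conversely, a stationary point with $C\succ0$ and $S\succ0$ is a local minimax point (Jin et al., 2020), which we call *strict*.

We measure rates on the class of strict local minimax points with
$$
\mu_xI\preceq S\preceq L_xI,\qquad \mu_yI\preceq C\preceq L_yI,\qquad W\preceq\sigma L_xI. \tag{1}
$$
We assume $\kappa_x=L_x/\mu_x\ge2$ and $\kappa_y=L_y/\mu_y\ge2$. The *steepness* $\sigma$ bounds the squared slope of the ridge in units of curvature. At a local Nash equilibrium $A\succeq0$, so $\sigma=1$ suffices. Large steepness therefore occurs only at the non-Nash points that motivate FR.

### 2.2 Stability and query cost

A fixed point is *stable* if its Jacobian has spectral radius $\rho\le1$, and *strictly stable* if $\rho<1$. In the latter case, Ostrowski's theorem gives local linear convergence with any factor above $\rho$. If one step uses $d$ gradients or Hessian-vector products, we call $d/\log(1/\rho)$ the *cost* of the iteration.

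To compare arbitrary algorithms, consider quadratics satisfying (1), in all dimensions, with stationary point $z^*$. Let $N(\varepsilon)$ be the least number of gradient queries with which a randomized algorithm achieves $\|\hat z-z^*\|\le\varepsilon\|z^*\|$ with probability at least $1/2$ on each of them. Queries and outputs are unrestricted. On quadratics, gradients and Hessian-vector products are interchangeable once $\nabla f(0)$ is known.

The *optimal cost* $\mathcal T$ is $N(\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$. Our lower bounds concern the $\liminf$ and our upper bounds the $\limsup$.

We use the Chebyshev exponent
$$
\theta(\kappa)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}=2\operatorname{artanh}\frac1{\sqrt\kappa}=2\operatorname{arsinh}\frac1{\sqrt{\kappa-1}}\in\Big[\frac2{\sqrt\kappa},\frac2{\sqrt{\kappa-1}}\Big], \tag{2}
$$
and put $\theta_x=\theta(\kappa_x)$ and $\theta_y=\theta(\kappa_y)$. Note that $\cosh\theta(\kappa)=(\kappa+1)/(\kappa-1)$.

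## 3 Undesirable Behaviours of Damped FR

Replace $C^{-1}$ in FR by a matrix function $h(C)$, and let $q(C)$ precondition the follower's gradient:
$$
\begin{aligned}
\Delta x&=-\eta\nabla_xf,\qquad \Delta y=q(C)\nabla_yf+h(C)B^\top\Delta x,\\
z_{t+1}&=z_t+\tau\,\Delta(z_t)+\gamma(z_t-z_{t-1}).
\end{aligned}\tag{3}
$$
Here $\Delta=(\Delta x,\Delta y)$, $\eta,\tau>0$ and $0\le\gamma<1$. With $q$ constant, GDA has $h=0$ and FR has $h(c)=1/c$. Let $M$ be the Jacobian of $-\Delta$ at a stationary point.

With its damping $\lambda>0$ held fixed, the linear system used by Wang et al. corresponds to $h(c)=c/(c^2+\lambda)$. Take $\eta=q=1$ and their example $-3x^2+4xy-y^2$, whose origin is a local minimax point. Formula (7) below gives
$$
\det M=4,\qquad \operatorname{tr}M=4-\frac{8\lambda}{4+\lambda}.
$$
The eigenvalues are non-real for every $\lambda>0$, and the origin repels for $\lambda>4$. For their example $3x^2+4xy+y^2$, the trace has the opposite sign. That origin is not a local minimax point, yet for $\lambda>4$ and small $\tau$ it attracts.

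Small damping does not remove the problem. For $f=\pm\frac12\big(x^2-(y-\xi x)^2\big)$, the determinant is $1$ and the trace is $\pm\big(2-\xi^2\lambda/(1+\lambda)\big)$. Both failures occur for every $\lambda>0$ once the slope $\xi$ is large.

## 4 Overshoot the Ridge

A damped follower covers only part of the displacement of the ridge. The remedy is to cover at least all of it.

Fix a set $\Omega\subset\mathbb R\setminus\{0\}$ of possible curvatures. Call a point *admissible* if the spectrum of $C$ lies in $\Omega$. Let $q,h$ be continuous near $\Omega$, with $q>0$ on $\Omega$. The admissible fixed points of (3) are then exactly the admissible stationary points.

**Theorem 1 (Exact local convergence).** *For any fixed $\eta>0$, the following are equivalent.*

*(a) The inverse overshoots: $c\,h(c)\ge1$ for all $c\in\Omega$.*

*(b) At every admissible stationary point of every game, all eigenvalues of $M$ are real.*

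*(c) At every admissible stationary point of every game, all eigenvalues of $M$ have positive real part if and only if the point is a strict local minimax point.*

*Under (a), every strictly stable admissible fixed point of (3) is a local minimax point. Conversely, every admissible local minimax point is stable for small $\tau$.*

The proof (Appendix A) shows that under (a), $M$ has the eigenvalues of a symmetric matrix congruent to $\operatorname{diag}(S,C)$. This symmetrization adapts an idea of Bramble and Pasciak (1988).

**Remark 1 (Accuracy is not needed).** FR lies on the boundary of condition (a). If $|c|\ge\mu_y$ on $\Omega$, then even $h(c)=c/\mu_y^2$ is exact, with two Hessian-vector products per step. Some gap around zero is unavoidable for a polynomial $h$, since (a) forces $|h(c)|\ge1/|c|$.

### 4.1 Accelerating convergence with polynomials and momentum

Accuracy does matter for speed, but only at local minimax points. We therefore need $h$ to be accurate on $[\mu_y,L_y]$, while any amount of overshoot is acceptable at negative curvatures. With $T_i$ the Chebyshev polynomials, put
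$$
p_i(c)=\frac{T_i\big(\frac{L_y+\mu_y-2c}{L_y-\mu_y}\big)-2}{\cosh(i\theta_y)-2},\qquad\text{so that } p_i(0)=1 .
$$

> **Algorithm 1: Overshoot-the-Ridge (OR).**
>
> **Require:** the parameters in (1), a tolerance $s\in(0,1]$, and $z_0=z_{-1}$.
>
> 1. Set $k=\big\lceil\theta_y^{-1}\log\big(24(1+\sigma)/s^2\big)\big\rceil$ and $j=\lceil2\sqrt{\kappa_y}\rceil$.
> 2. Define the polynomials $q(c)=\dfrac{1-p_k(c)}c$ and $h(c)=\dfrac{1+p_k(c)\,(p_j(c)-2)}c$.
> 3. Set $\nu_-=\kappa_x^{-1}(1+s)^{-2}$ and $\nu_+=(1+s)^3$.
> 4. Run (3) with $\eta=1/L_x$, $\tau=4/(\sqrt{\nu_-}+\sqrt{\nu_+})^2$ and $\gamma=e^{-2\theta(\nu_+/\nu_-)}$.

The factor $p_k$ makes the error small. The factor $p_j-2$ gives it the correct sign on both sides of zero, and its degree does not grow with $\sigma$.

**Theorem 2.** *OR satisfies the conditions of Theorem 1 on $\Omega=(-\infty,-\mu_y]\cup[\mu_y,L_y]$. At every local minimax point satisfying (1), it converges locally with cost at most*
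$$
(1+s)^5\,\frac{\log\big(24(1+\sigma)/s^2\big)+12}{\theta_x\theta_y}. \tag{4}
$$
*The same quantity bounds $\mathcal T$.*

**Remark 2 (Gradients suffice).** Every vector $v$ that OR multiplies by the Hessian is $O(\|z-z^*\|)$. Replacing each product by $\nabla f(z+v)-\nabla f(z)$ therefore leaves the Jacobian at stationary points unchanged.

### 4.2 The price of a steep ridge

The rate of FR does not depend on $\sigma$, whereas (4) does. Our main result shows that this dependence belongs to the problem.

**Theorem 3 (Optimal local rate).** *For all $\kappa_x,\kappa_y\ge2$ and $\sigma\ge3$,*
$$
\frac{\log\sigma}{\theta_x\theta_y}\ \le\ \mathcal T\ \le\ \frac{\log\sigma+2\log\log\sigma+O(1)}{\theta_x\theta_y}, \tag{5}
$$
*and OR attains the upper bound. For all $\sigma\ge0$,*
$$
\mathcal T=\Theta\Big(\sqrt{\kappa_x}+\sqrt{\kappa_y}+\sqrt{\kappa_x\kappa_y}\,\log(1+\sqrt\sigma)\Big). \tag{6}
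$$
*All implied constants are absolute.*

In particular, no gradient method has a rate depending only on the spectra of $S$ and $C$, even when both condition numbers equal $2$.

The lower bound has a simple explanation. Join consecutive leader coordinates by a path of $\ell$ follower coordinates. Information needs $\ell+1$ queries to cross a path, and the interaction across it is weakened by about $e^{-\ell\theta_y}$. A ridge of steepness $\sigma$ can compensate for this loss up to $\ell\approx\theta_y^{-1}\log\sigma$. Negative curvature in $A$ cancels the large diagonal terms that result, so the spectrum of $S$ does not reveal the length of the paths.

### 4.3 Preconditioning the leader

For $\sigma<1$, we attain (6) by giving the leader a polynomial preconditioner. The same device permits a direct comparison with earlier rates, which are stated in terms of the norm of the full Hessian.

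**Corollary 1.** *Replace (1) by $\|\nabla^2f(z^*)\|\le\beta$, $S\succeq\mu_xI$ and $C\succeq\mu_yI$, where $\mu_x,\mu_y\le\beta/2$. Preconditioned OR has cost $O(\beta/\sqrt{\mu_x\mu_y})$, which is optimal on this class. It satisfies (b) and (c) of Theorem 1 on $\Omega=(-\infty,-\mu_y]\cup[\mu_y,\beta]$.*

With $\kappa=\beta/\min\{\mu_x,\mu_y\}$, Wang et al. obtain the rate $\Omega(1/\kappa)$ per exact linear solve. Corollary 1 obtains it per gradient.

## 5 Related Work

Several methods find local minimax points using $H_{yy}^{-1}$. Besides FR, these include the total-gradient dynamics of Fiez et al. (2020) and the Newton-type methods of G. Zhang et al. (2020), who trace the continuous FR dynamics to Evtushenko's work of 1974. Gao et al. (2022) add a Newton term to FR and study diagonal and conjugate gradient approximations. We know of no earlier characterization of the approximations that preserve exactness.

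The closest precedent for Theorem 1 is in numerical linear algebra. Bramble and Pasciak (1988) showed that a block triangular preconditioner which underestimates the definite block makes a saddle-point system positive definite in a nonstandard inner product. Dollar et al. (2008) develop variants for optimization. Our symmetrization is of this type. We add the use of a two-sided sign condition to repel non-minimax points, its necessity, and a polynomial that meets it without changing the leading cost.

Among first-order methods, GDA converges to a strict local minimax point under a finite timescale separation (Fiez and Ratliff, 2021). Li et al. (2022) prove a nearly tight cost of order $\beta^2/(\mu_x\mu_y)$ for GDA and extragradient in the setting of Corollary 1. Hu and Simchi-Levi (2026) obtain convergence to a larger class of local minimax points, allowing singular $H_{yy}$. For strongly-convex-strongly-concave problems, the order $\beta/\sqrt{\mu_x\mu_y}$ is attained by Lin et al. (2020) up to logarithms, and by Kovalev and Gasnikov (2022) without them. Those problems have $A\succ0$, so they exclude the regime of (5).

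Our hard instance builds on Nesterov's tridiagonal quadratic. Inserting follower paths of length about $\sqrt{\kappa_y}$ between leader coordinates is due to Li et al. (2021) and S. Zhang et al. (2021), who study approximate stationary points. We lengthen the paths while holding the spectral bounds on $S$ and $C$ fixed, which yields the logarithm and its constant. Random rotations are a standard tool in matrix-vector lower bounds; see Chewi et al. (2023) and, for linear systems, Dereziński et al. (2026). We give a direct argument that respects the two players' coordinates and loses no constant factor.

## 6 Conclusion

FR needs its approximate inverse to overshoot in order to remain exact, and to be accurate only in order to be fast. The necessary accuracy costs a factor logarithmic in the steepness of the ridge, and a polynomial overshoot attains the optimal leading constant.

Our guarantees for non-quadratic games are local and assume known spectral bounds. We leave open whether the $\log\log\sigma$ term in (5) is needed, and whether (6) has a global counterpart.

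## Appendix A. Proof of Theorem 1

Place the stationary point at the origin. The field $\Delta$ is a continuous matrix times $\nabla f$, so it is differentiable there. At this point define the commuting symmetric matrices
$$
Q=q(C)\succ0,\qquad G=QC,\qquad E=h(C)C-I .
$$
To first order, $\nabla_xf=Sx+B(y-Rx)$ and $\nabla_yf=-C(y-Rx)$.

Use the coordinates $(x,w)$ with $w=y-h(C)B^\top x$. Then $y-Rx=w+ERx$ and, to first order, $\Delta w=Q\nabla_yf$. Hence $M$ is similar to
$$
M_1=\begin{bmatrix}\eta(S+BER)&\eta B\\ GER&G\end{bmatrix}. \tag{7}
$$

**Sufficiency.** Condition (a) gives $E\succeq0$. Suppose first that $E\succ0$, and put
$$
\Sigma=\operatorname{diag}\big(\sqrt\eta\,I,\ (EQ)^{1/2}\big),\qquad V=\sqrt\eta\,(EQ^{-1})^{1/2}R,\qquad U=\begin{bmatrix}I&0\\V&I\end{bmatrix}.
$$
Since $B=R^\top C$,
$$
\Sigma^{-1}M_1\Sigma=\begin{bmatrix}\eta S+V^\top GV&V^\top G\\GV&G\end{bmatrix}=U^\top\begin{bmatrix}\eta S&0\\0&G\end{bmatrix}U. \tag{8}
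$$
If $E$ is singular, apply this identity to $E+\epsilon I$ and let $\epsilon\to0$. The matrix $M_1$ and the right side of (8) still have the same characteristic polynomial.

The eigenvalues of $M$ are therefore real. By Sylvester's law of inertia, their signs are those of the eigenvalues of $S$ and $C$. This proves (b) and (c).

Each eigenvalue $\nu$ of $M$ contributes to the Jacobian of (3) the two roots of
$$
\chi^2-(1+\gamma-\tau\nu)\chi+\gamma=0. \tag{9}
$$
Both lie in the open unit disc exactly when $0<\tau\nu<2(1+\gamma)$. For $\nu=0$ they are $1$ and $\gamma$, and for $\nu<0$ one exceeds $1$. The stability claims follow from the second-order conditions in Section 2.1.

**Necessity.** Suppose $E=c\,h(c)-1<0$ for some $c\in\Omega$. Take $f=\frac c2\big(x^2-(y-\xi x)^2\big)$, so that $S=C=c$ and $R=\xi$. By (7),
$$
\det M=\eta\,q(c)c^2>0,\qquad \operatorname{tr}M=c\,\big(\eta+q(c)+\eta E\xi^2\big).
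$$
For some $\xi$ the trace vanishes, so the eigenvalues are imaginary and (b) fails. For larger $\xi$, both real parts have the sign of $-c$. The origin is a strict local minimax point exactly when $c>0$, so (c) fails for either sign of $c$. ∎

## Appendix B. Proof of Theorem 2

**The polynomials.** We have $k\theta_y\ge\log24>3$ and, by (2), $j\theta_y\ge4$. Whenever $i\theta_y\ge3$, we have $\cosh(i\theta_y)-2\ge\frac38e^{i\theta_y}$. Since $|T_i|\le1$ on $[-1,1]$,
$$
-\tfrac12\le-8e^{-i\theta_y}\le p_i(c)<0\qquad\text{for }c\in[\mu_y,L_y]. \tag{10}
$$
On $(-\infty,\mu_y]$, the polynomial $p_i$ has negative derivative, and $p_i(0)=1$. Thus $q>0$ on all of $(-\infty,L_y]$.

Put $\delta=8e^{-k\theta_y}\le s^2/(3(1+\sigma))$. Since $c\,h(c)-1=p_k(c)(p_j(c)-2)$, inequality (10) gives
$$
1<c\,q(c)\le1+\delta,\qquad 0<c\,h(c)-1\le3\delta\qquad\text{on }[\mu_y,L_y]. \tag{11}
$$

At $c=-\mu_y$, the argument of $T_j$ is $2\cosh\theta_y-1$. The polynomial $T_j$ is convex on $[1,\infty)$, with $T_j'(\cosh\theta)=j\sinh(j\theta)/\sinh\theta$. Hence
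$$
p_j(-\mu_y)\ge\frac{T_j(2\cosh\theta_y-1)}{\cosh(j\theta_y)}\ge1+j\tanh\frac{\theta_y}2\,\tanh(j\theta_y)\ge1+2\tanh4>2 .
$$
For $c\le-\mu_y$ we thus have $p_j(c)>2$ and $p_k(c)>1$, so $c\,h(c)>1$. This proves condition (a) on $\Omega$.

**The spectrum.** Under (1), inequality (11) gives
$$
V^\top V=\eta R^\top CEG^{-1}R\preceq3\delta\eta W\preceq s^2I .
$$
Therefore $\|U\|,\|U^{-1}\|\le1+s$. The spectrum of $\operatorname{diag}(\eta S,G)$ lies in $[\kappa_x^{-1},1+s]$, so by (8) the spectrum of $M$ lies in $[\nu_-,\nu_+]$.

On this interval, the chosen $\tau$ and $\gamma$ satisfy $|1+\gamma-\tau\nu|\le2\sqrt\gamma$. All roots of (9) then have modulus
$$
\rho=\sqrt\gamma=e^{-\theta(\Lambda\kappa_x)},\qquad \Lambda=(1+s)^5 .
$$
Since $\kappa_x\ge2$, we have $(\Lambda\kappa_x-1)/(\kappa_x-1)\le2\Lambda-1\le\Lambda^2$. Concavity of $\operatorname{arsinh}$ in (2) now gives $\theta(\Lambda\kappa_x)\ge\theta_x/\Lambda$.

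**The cost.** One step uses a gradient, one product for $B^\top\Delta x$, and $k+j-1$ products to evaluate both terms of $\Delta y$ together by Horner's rule. By (2), $\theta_y\le\min\{2,3/\sqrt{\kappa_y}\}$, so
$$
\theta_y(k+j+1)\le\log\big(24(1+\sigma)/s^2\big)+12 .
$$
This proves (4).

To bound $\mathcal T$, we need constants independent of the dimension. We have $\|B\|^2\le\sigma L_xL_y$, and both $q(c)$ and $c\,h(c)-1$ have positive minima on $[\mu_y,L_y]$. The similarity from $M$ to (8) therefore has condition number bounded in terms of the parameters alone.

An orthogonal change of basis then splits (3), on a quadratic, into $2\times2$ blocks of bounded norm and spectral radius $\rho$. Starting at zero gives $\|z_t-z^*\|\le c_0(1+t)\rho^t\|z^*\|$, with $c_0$ depending only on the parameters. Hence (4) bounds $\mathcal T$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Upper bounds

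Taking $s=1/\log\sigma$ in (4) and using $(1+s)^5\le1+31s$ gives the upper bound in (5). Taking $s=1$ gives the upper bound in (6) for $\sigma\ge1$.

For smaller $\sigma$, use $\Delta x=-Z\nabla_xf$, where $Z\succ0$ is a polynomial in the Hessian blocks. At a stationary point, the substitution $x=Z^{1/2}x'$ turns the Jacobian into that of (3) with $\eta=1$. It replaces $S$ and $W$ by $Z^{1/2}SZ^{1/2}$ and $Z^{1/2}WZ^{1/2}$. Thus (b) and (c) of Theorem 1 persist wherever $Z\succ0$.

Suppose that applying $Z$ takes $d$ products and that, for some $\Lambda\ge2$,
$$
S\preceq Z^{-1},\qquad W\preceq Z^{-1},\qquad Z^{-1}\preceq\Lambda S. \tag{12}
$$
Theorem 2, with $L_x=\sigma=s=1$ and $\kappa_x=\Lambda$, then gives cost
$$
O\big(\sqrt\Lambda\,(d+\sqrt{\kappa_y})\big). \tag{13}
$$

Now let $\sigma<1$ and $\omega=\max\{\sigma L_x,\mu_x\}$. Then
$$
S+\omega I\preceq A+2\omega I\preceq S+2\omega I,
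$$
so $A+2\omega I$ has spectrum in $[\omega,3L_x]$. Applying the construction of $q$ and (10) to this interval gives a polynomial $\tilde q$ of degree $O(\sqrt{L_x/\omega})$ with $1\le u\tilde q(u)\le3/2$ there.

Set $Z=\frac23\tilde q(A+2\omega I)$. Then $A+2\omega I\preceq Z^{-1}\preceq\frac32(A+2\omega I)$, and (12) holds with $\Lambda=5\omega/\mu_x$. By (13), the cost is
$$
O\big(\sqrt{\kappa_x}+\sqrt{\kappa_y}\max\{1,\sqrt{\sigma\kappa_x}\}\big),
$$
as required.

### C.2 Information crosses one edge per query

**Lemma 1.** *Let $H_0$ be an invertible symmetric tridiagonal $d\times d$ matrix, with each index assigned to one player. Suppose it satisfies (1), and let $\zeta=H_0^{-1}e_1$. If $\varepsilon\|\zeta\|<|\zeta_d|$, then $N(\varepsilon)\ge d-1$.*

*Proof.* Replace each coordinate by a block in $\mathbb R^D$. Let $O_1,\dots,O_{d-1}$ be independent Haar orthogonal matrices. Define a symmetric block tridiagonal matrix $H$ by
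$$
H_{ii}=(H_0)_{ii}I,\qquad H_{i+1,i}=(H_0)_{i+1,i}\,O_i .
$$
It is conjugate to $H_0\otimes I$ by a block diagonal orthogonal matrix, so it satisfies (1).

Fix a unit vector $u_1$ and put $u_{i+1}=O_iu_i$. The quadratic $\frac12z^\top Hz-\langle u_1,z_1\rangle$ has stationary point $z_i^*=\zeta_iu_i$, so $\|z^*\|=\|\zeta\|$. In this proof subscripts denote blocks, and limits are in probability as $D\to\infty$.

On a query $z$, reveal all the vectors $O_iz_i$ and $O_i^\top z_{i+1}$. These determine the gradient. Let $\mathcal F_t$ be generated by the algorithm's random seed and the first $t$ answers. Let $X_i^t$ be the span of the vectors $z_i$ and $O_i^\top z_{i+1}$ from those rounds, and let $\Pi_i^t$ be the projection onto it. Then $\dim X_i^t\le2t$.

Given $\mathcal F_t$, the matrices $O_i$ are independent, and each is uniform among the orthogonal maps with its known restriction to $X_i^t$. This follows from the invariance of Haar measure by conditioning on one product at a time.

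Call $u_i$ *hidden at time $t$* if $\langle u_i,v\rangle\to0$ for every $\mathcal F_t$-measurable choice of $v$ with $\|v\|\le1$. We first note that
$$
\Pi_i^tu_i\to0\quad\Longrightarrow\quad u_{i+1}\text{ is hidden at time }t. \tag{14}
$$
Indeed, condition on $\mathcal F_t$ and $O_1,\dots,O_{i-1}$. The vector $O_i(I-\Pi_i^t)u_i$ is uniform on a sphere of radius at most $1$ in a space of dimension at least $D-2t$. Its inner product with $v$ has second moment at most $1/(D-2t)$.

We claim that $u_i$ is hidden at time $t$ for every $i\ge t+2$. For $t=0$ this follows from (14).

Assume the claim at time $t$. Let $z$ be the next query, and fix $i$ with $t+2\le i<d$. Let $v$ be the normalized component of $z_i$ orthogonal to $X_i^t$. Let $v'$ be the normalized component of $z_{i+1}$ orthogonal to $O_iX_i^t$. A zero component is left as zero. Both vectors are $\mathcal F_t$-measurable, and we have the orthogonal decomposition
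$$
X_i^{t+1}=X_i^t\oplus\operatorname{span}\{v,\ O_i^\top v'\}.
$$
Conditional uniformity gives $\langle v,O_i^\top v'\rangle\to0$, so the two new directions are asymptotically orthogonal. The induction hypothesis, applied to an orthonormal basis of $X_i^t$ and to $v,v'$, gives
$$
\Pi_i^tu_i\to0,\qquad\langle u_i,v\rangle\to0,\qquad\langle u_i,O_i^\top v'\rangle=\langle u_{i+1},v'\rangle\to0 .
$$
Hence $\Pi_i^{t+1}u_i\to0$, and (14) completes the induction.

After at most $d-2$ queries, $u_d$ is still hidden. The output therefore satisfies
$$
\|\hat z-z^*\|\ge|\zeta_d|\operatorname{dist}(u_d,\mathbb R\hat z_d)\to|\zeta_d|>\varepsilon\|z^*\| .
$$
The average success probability tends to zero, so it is below $1/2$ on some fixed instance. ∎

### C.3 The hard game

Let $\mathcal L_d$ be the Laplacian of the path with $d$ vertices, with $\mathcal L_1=0$. Put
$$
K_d(\mu,L)=\mu I+\tfrac{L-\mu}4\,\mathcal L_d .
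$$
Its spectrum lies in $[\mu,L]$. With $\theta=\theta(L/\mu)$, the vector with entries $\cosh((d-i+\frac12)\theta)$ is annihilated by rows $2,\dots,d$. It is thus proportional to $K_d^{-1}e_1$, and
$$
1\ge\frac{(K_d^{-1})_{d1}}{(K_d^{-1})_{11}}=\frac{\cosh(\theta/2)}{\cosh((d-\frac12)\theta)}\ge e^{-(d-1)\theta}. \tag{15}
$$

**Lemma 2.** *Suppose $\mu_x<L\le L_x$, $\ell\ge1$ is an integer, and $(L-\mu_x)e^{(\ell-1)\theta_y}\le\sigma L_x$. Then*
$$
\mathcal T\ge\frac{\ell+1}{\theta(L/\mu_x)}.
$$

*Proof.* Take leader coordinates $x_1,\dots,x_n$. Between $x_i$ and $x_{i+1}$, place $\ell$ follower coordinates on which $C$ equals $K_\ell(\mu_y,L_y)$. Let $\Gamma$ be the inverse of this block.

Couple the first coordinate of the block to $x_i$ with weight $b$, and the last to $x_{i+1}$ with weight $-b$, where $b^2\Gamma_{1\ell}=(L-\mu_x)/4$. Then $W$ is tridiagonal with off-diagonal entries $-(L-\mu_x)/4$. Since $\Gamma_{\ell\ell}=\Gamma_{11}$, absolute row sums and (15) give
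$$
\|W\|\le4b^2\Gamma_{11}\le(L-\mu_x)e^{(\ell-1)\theta_y}\le\sigma L_x .
$$

Set $A=K_n(\mu_x,L)-W$, which is diagonal. Then $S=K_n(\mu_x,L)$, so (1) holds. In the interleaved order, the Hessian $H_0$ is tridiagonal of size $d=1+(n-1)(\ell+1)$.

The vector $\zeta=H_0^{-1}e_1$ has leader part $S^{-1}e_1$ and follower part $RS^{-1}e_1$. Therefore
$$
|\zeta_d|\ge\frac{e^{-(n-1)\theta(L/\mu_x)}}{L},\qquad\|\zeta\|\le\frac{1+\sqrt{\sigma L_x/\mu_y}}{\mu_x}.
$$
Lemma 1 applies with $n=\log(1/\varepsilon)/\theta(L/\mu_x)-O(1)$, where the constant does not depend on $\varepsilon$. ∎

We finish with three choices of instance.

1. For $\sigma\ge1$, take $L=L_x$ and $\ell=1+\lfloor\theta_y^{-1}\log\sigma\rfloor$. This gives $\mathcal T\ge\log\sigma/(\theta_x\theta_y)$ and proves (5).

2. For any $\sigma>0$, take $\ell=1+\lfloor1/\theta_y\rfloor$ and $L-\mu_x=\min\{\sigma,1\}L_x/e$. Here $L\le L_x$ because $\kappa_x\ge2$. By (2), $\mathcal T=\Omega\big(\sqrt{\min\{\sigma,1\}\kappa_x\kappa_y}\big)$.

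3. For any $\sigma\ge0$, apply Lemma 1 and (15) to $K_d(\mu_x,L_x)$ and to $-K_d(\mu_y,L_y)$. In each case give the other player one known, uncoupled coordinate. This gives $\mathcal T\ge\max\{1/\theta_x,1/\theta_y\}$.

Together these bounds prove (6). ∎

## Appendix D. Proof of Corollary 1

Scale so that $\beta=1$, and take $L_y=1$. We construct $Z$ satisfying (12) by approximating $(I+W)^{-1}$ within a constant factor.

Let $F=C+B^\top B$, whose spectrum lies in $[\mu_y,2]$. Put $i=\lceil\mu_y^{-1/2}\rceil$ and define a polynomial $\pi$ of degree $i$ by
$$
\pi(2\sin^2\varphi)=\frac{\sin((2i+1)\varphi)}{(2i+1)\sin\varphi}.
$$
Then $\pi(0)=1$ and $u\,\pi(u)^2\le\mu_y$ on $[0,2]$. Let $\psi(u)=(1-\pi(u))/u$, and take $q$ from Algorithm 1 with $\sigma=s=1$. Define
$$
Y=\psi(F)B^\top,\qquad 3Z=(I-BY)^\top(I-BY)+Y^\top C^2q(C)\,Y .
$$
Applying $Z$ takes $O(\mu_y^{-1/2})$ products.

At every admissible point, $C^2q(C)\succ0$. Thus $v^\top Zv=0$ forces $Yv=0$ and then $v=0$. Hence $Z\succ0$, and (b) and (c) of Theorem 1 hold by Appendix C.1.

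At a local minimax point in the class, fix $v$ and let $\Phi(y)=\|v-By\|^2+y^\top Cy$. Its minimizer is $y_0=F^{-1}B^\top v$, and the Woodbury identity gives $\Phi(y_0)=v^\top(I+W)^{-1}v$. Since $Yv=y_0-\pi(F)y_0$,
$$
\Phi(Yv)=\Phi(y_0)+y_0^\top F\pi(F)^2y_0\le\Phi(y_0)+\mu_y\|y_0\|^2\le2\Phi(y_0).
$$
By (11), $\Phi(Yv)\le3v^\top Zv\le\frac32\Phi(Yv)$. It follows that
$$
I+W\preceq Z^{-1}\preceq3(I+W).
$$
Because $\|A\|\le1$, we have $S\preceq I+W\preceq S+2I\preceq3S/\mu_x$. Thus (12) holds with $\Lambda=9/\mu_x$, and (13) gives cost $O(1/\sqrt{\mu_x\mu_y})$.

For the lower bound, use the game of Lemma 2 with $\ell=1$ and $L-\mu_x=1/(4\mu_y)$. It has $A=\mu_xI$, $C=\mu_yI$ and $b=1/4$, so $\|H_0\|\le1$. The rotations in Lemma 1 preserve this bound. The cost is therefore at least $2/\theta(L/\mu_x)\ge1/(2\sqrt{\mu_x\mu_y})$. ∎
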